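# The Price of a Common Cause: Consistent Priors over Causal Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Bayesian causal discovery scores small subsets of variables, and needs structure priors that agree under marginalization. We ask which such priors exist when the system may contain any number of variables. None has full support. The largest probability that a structure can receive as a marginal of an exchangeable prior on $n$ variables is $\Theta(n^{-\varphi})$, where $\varphi$ is the least number of *forks* needed to realize it. A fork is an observed parent of two unconfounded children. A prior that is consistent at all sizes must therefore exclude the naive Bayes model, and all but $2^{O(k\log k)}$ of the at least $2^{k(k-1)/2}$ DAG models on $k$ variables. We describe all consistent priors, and prove a finite de Finetti theorem for them with sharp error $\Theta(\min(1,k^3/n))$. Finally, a consistent prior whose support respects Markov equivalence can never allow a cause to be identified from independencies.

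## 1 Introduction: Priors for Local Causal Discovery

Suppose a system is described by a causal directed acyclic graph (DAG), and that the independencies between its variables are exactly those entailed by the graph. A few variables taken from the system then have a causal structure of their own, in which the others act as hidden mediators and confounders.

The BCCD algorithm of Claassen and Heskes (2012) computes posteriors over such small structures and compares causal statements obtained from subsets of different sizes. In their §3.4 they point out that the priors at different sizes must then be consistent, and that uniform priors are not. Their remedy is to choose a prior at one size, by default five, and marginalize.

This settles the smaller sizes. But the five variables are themselves part of a larger system, and the prior on them should be the marginal of some belief about that system. *Which priors can be extended upwards, and how far?*

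We first recall the terminology. An *acyclic directed mixed graph* (ADMG) has directed edges, without directed cycles, and bidirected edges. A pair may carry both, and nodes joined by $\leftrightarrow$ are *spouses*. An interior node of a path or walk is a *collider* if both its edges have an arrowhead at it. On a *collider path* all interior nodes are colliders. The set $An(\cdot)$ of ancestors includes the nodes themselves. Separation means $m$-separation, and two nodes are *marginally connected* if $\emptyset$ does not separate them.

The *latent projection* $\mathcal G|_{\mathbf S}$ is the ADMG on $\mathbf S$ with

- $a\to b$ if $\mathcal G$ has a directed path from $a$ to $b$ with no interior node in $\mathbf S$;
- $a\leftrightarrow b$ if $\mathcal G$ has a collider-free path with arrowheads at $a$ and $b$ and no interior node in $\mathbf S$.

Every ADMG is a projection of a DAG. Like BCCD, we allow hidden variables but no selection bias. We use five standard facts.

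**(F1)** Projections compose, and preserve ancestral relations and separations among the retained nodes (Evans, 2016; Richardson et al., 2023).

**(F2)** No set separates $a$ from $b$ iff they are joined by an *inducing path*: a collider path inside $An(a,b)$. A walk with these properties can be shortened to such a path. The *maximal ancestral graph* (MAG) of an ADMG joins exactly these pairs, by a directed edge from ancestor to descendant where there is one, and by a bidirected edge otherwise. It has the same ancestral relations and separations as the ADMG (Richardson and Spirtes, 2002).

**(F3)** The *augmented graph* of a node set joins two nodes if a collider path inside the set connects them. Then $a\perp b\mid\mathbf C$ iff $\mathbf C$ separates $a$ from $b$ in the augmented graph of $An(\{a,b\}\cup\mathbf C)$. Equivalently, no walk between them is *open*, that is, has all its colliders and none of its non-colliders in $\mathbf C$ (Richardson, 2003; Koster, 2002). In particular, minimal separators lie in $An(a,b)$.

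**(F4)** Markov equivalent MAGs have the same adjacencies and unshielded colliders. Two MAGs with the same adjacencies are equivalent if each non-adjacent pair has a separator common to both. This follows from the criterion of Spirtes and Richardson (1996), since any one separator determines the collider status at unshielded triples and on discriminating paths.

**(F5)** Every MAG has an equivalent MAG that keeps all its directed edges, and whose bidirected edges occur in every member of the equivalence class (Zhang and Spirtes, 2005, Proposition 2).

**Related work**

Local **Bayesian scores** built on uniform priors over small graphs were also used by Bucur et al. (2018). Byrne and Dawid (2015) study Markov properties of priors over graphs. We know of no earlier treatment of extendability under latent projection.

For **exchangeable graphs** and partial orders, where dropping a node simply deletes it, every finite structure can have positive probability (Lovász and Szegedy, 2006; Janson, 2011). The finite de Finetti error for graphs is $O(k^2/n)$ (Lauritzen et al., 2019). Both statements turn out to fail for causal structures. The causal de Finetti theorem of Guo et al. (2023) concerns exchangeable observations, whereas we exchange variables.

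The closest **general principle** is due to Ackerman, Freer and Patel (2016): a countable structure carries an invariant measure iff fixing finitely many points never fixes another one. A familiar phenomenon of this kind is that points sampled from a continuum random tree are not branch points (Aldous, 1993). We borrow this idea, together with sampling from blown-up graphs and the coupling of Diaconis and Freedman (1980). Our contribution is to find exactly what is fixed in a causal graph, and to derive the rates and consequences.

## 2 Forks and Wires

By a *structure* we mean an ADMG, a MAG, or a Markov equivalence class (a PAG). Unless stated otherwise, results hold for each of the three kinds. An ADMG $\mathcal H$ *realizes* itself, its MAG, and its class $[\mathcal H]$. To marginalize a structure, project any realization. By (F1) and (F2) the choice does not matter.

**Definition 1 (Consistent prior).** A prior over structures on $k$ labeled variables is **$n$-extendable** if some prior on $n$ variables has it as its marginal on every ordered $k$-tuple of distinct variables. A **consistent prior** is a sequence $p=(p_1,p_2,\dots)$ in which $p_n$ extends $p_k$ in this way whenever $k\le n$.

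By choosing realizations in one direction and relabeling at random in the other, we see that the $n$-extendable priors are exactly the laws of the structure realized by $\mathcal G|_{\mathbf S}$. Here $\mathcal G$ is a random ADMG on $n$ nodes, and $\mathbf S$ is an independent uniform tuple of $k$ distinct nodes.

Three nodes of a long directed path always form a chain $X\to Z\to Y$. Can a large graph be equally rich in the Markov equivalent pattern $X\leftarrow Z\to Y$? It cannot. Of two candidates for $Z$, one would confound $X$ and $Y$ when only the other is observed.

▶ A mediator can have many stand-ins, but an observed common cause that screens off its effects has none. Each such cause should cost a factor $1/n$, and nothing else should.

**Definition 2 (Fork number).** A node of an ADMG is a **fork** if it has two children that are not spouses. These children *witness* the fork. The **fork number** $\varphi(\sigma)$ of a structure is the least number of forks in an ADMG that realizes it.

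Call an edge $a\to b$ of a MAG *covering* if it is the only directed path from $a$ to $b$. Every realization contains it, because the ancestral relations agree. So a node with covering edges to two non-adjacent nodes is a fork in every realization.

**Example 1.** The MAG $X\leftarrow Z\to Y$ has fork number 1, while its class has fork number 0. The MAG with edges $X\to W\to Y$, $Z\to W$ and $Z\to Y$ has fork number 0: replacing $Z\to Y$ by $Z\leftrightarrow Y$ gives a fork-free ADMG with the same MAG.

## 3 The Price of a Fork

This section proves both halves of the idea and combines them.

### 3.1 Forks are determined by later nodes

Fix an ADMG $\mathcal G$ on $n$ nodes and a topological order. For $a,b\in\mathbf T$, consider the nodes outside $\mathbf T$ that have directed paths to both $a$ and $b$ with no interior node in $\mathbf T$. Let $\lambda(\mathbf T;a,b)$ be the last of them, if there are any.

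**Lemma 1.** Let $v$ be a fork of $\mathcal G|_{\mathbf S}$, witnessed by $a,b$. If $\mathbf T\subseteq\mathbf S\setminus\{v\}$ contains all members of $\mathbf S$ later than $v$, then $v=\lambda(\mathbf T;a,b)$.

*Proof.* We have $a,b\in\mathbf T$, and $v$ has the required paths. Suppose a later node $u$ has them too. All nodes on its two paths are later than $v$. Apart from $a$ and $b$ they lie outside $\mathbf T$, and hence outside $\mathbf S$. From their last common node, the two paths form a path $a\leftarrow\cdots\to b$ with no colliders and no interior node in $\mathbf S$. So $a\leftrightarrow b$ in $\mathcal G|_{\mathbf S}$, a contradiction. □

**Lemma 2.** For a uniform $k$-subset $\mathbf S$ and any $r\ge1$,
$$\Pr(\mathcal G|_{\mathbf S}\text{ has at least }r\text{ forks})\le\Big(\frac{k^3}{2n}\Big)^{r}.$$

*Proof.* We may assume $n\ge k^3/2$, and also $r\le k-2$, since the last two nodes are not forks. Given a set with at least $r$ forks, remove $r$ of them and put them back in decreasing order. By Lemma 1, each is determined by the current set and one pair in it. Hence there are at most $\binom n{k-r}\prod_{j=k-r}^{k-1}\binom j2$ such sets. Division by $\binom nk$ gives
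$$\prod_{j=k-r}^{k-1}\frac{(j+1)j(j-1)}{2(n-j)}\le\Big(\frac{k(k-1)(k-2)}{2(n-k+1)}\Big)^r .$$
Since $n\ge k^2$, we have $n-k+1\ge n(k-1)/k$, and the bound follows. □

### 3.2 Other nodes can be stretched

A *stretch* of $\mathcal G$ replaces each node by a directed path of one or more nodes, its *wire*. The original edges are reattached with their arrowheads at the first nodes of wires and their tails at the last nodes.

**Lemma 3.** In a stretch of $\mathcal G$, pick one node $s'$ on the wire of each $s\in\mathbf S$. Suppose $s'$ is last on its wire whenever $s$ is a fork of $\mathcal G|_{\mathbf S}$. Then the projection onto the picked nodes is $\mathcal G|_{\mathbf S}$, with $s'$ in place of $s$.

*Proof.* We project in stages. An unpicked node that is not last on its wire has exactly one child, and projecting it out just shortens the wire. Removing all these leaves $\mathcal G$ with some nodes $s\in\mathbf S$ split as $s'\to s^+$.

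Next project out the nodes of $\mathcal G$ outside $\mathbf S$. This gives $\mathcal G|_{\mathbf S}$ with the same splits, because the paths that define the projection meet $\mathbf S$ only at their endpoints.

Finally, projecting out $s^+$ returns its children to $s'$ and makes them pairwise spouses. They already are, since $s$ is not a fork. □

This yields consistent priors.

**Definition 3 (Wire prior).** Let $\mathcal G$ be an ADMG. Independently give each variable $i=1,2,\dots$ a uniform node $t_i$ of $\mathcal G$ and a uniform position in $[0,1]$. For each $k$, stretch $\mathcal G$ so that the wire of $v$ consists of a hidden first node, the variables $i\le k$ with $t_i=v$ in order of position, and a hidden last node. The **wire prior** of $\mathcal G$ is the law of the projection onto $1,\dots,k$.

The construction is symmetric in the variables, and projecting out a variable only removes it from its wire. So wire priors, and mixtures of them, are consistent.

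### 3.3 The exponent

**Theorem 1.** Let $\sigma$ be a structure on $k$ variables with fork number $\varphi$, and let $n\ge k$. Then
$$(2k)^{-k}\,n^{-\varphi}\ \le\ \max_{p\ n\text{-extendable}}p(\sigma)\ \le\ \Big(\frac{k^3}{2n}\Big)^{\varphi}.$$
Every consistent prior gives probability zero to all structures with $\varphi>0$. There is a single consistent prior that gives positive probability to all structures with $\varphi=0$.

*Proof.* If $\mathcal G|_{\mathbf S}$ realizes $\sigma$, it has at least $\varphi$ forks. Lemma 2 gives the upper bound, and letting $n\to\infty$ gives the second claim.

For the lower bound, take a realization with $\varphi$ forks. Stretch each non-fork to a wire of $m=\lfloor n/k\rfloor\ge n/(2k)$ nodes, and add isolated nodes to reach $n$. By Lemma 3, at least $m^{k-\varphi}$ of the at most $n^k$ tuples realize $\sigma$.

If $\mathcal H$ is fork-free on $1,\dots,k$, then by Lemma 3 its wire prior returns $\mathcal H$ whenever $t_i=i$ for all $i\le k$. Mix these countably many priors with positive weights. □

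**Example 2.** The default prior of BCCD is uniform over the 29,281 DAGs on five nodes. Read it literally as a prior over MAGs (the algorithm also uses these DAGs as proxies for other MAGs). Consider the DAG whose edges run from each of $Z_1,Z_2,Z_3$ to each of $X,Y$. In any realization all three $Z_i$ are forks witnessed by $X,Y$. By Lemma 1, applied three times, the pair $X,Y$ determines the set $\{Z_1,Z_2,Z_3\}$. So an $n$-extendable prior gives this MAG probability at most
$$\frac{6}{(n-2)(n-3)(n-4)},$$
which is below $1/29281$ for $n\ge60$. The default prior is not the marginal of any belief about a system of 60 or more variables.

## 4 The Consistent Priors

### 4.1 A finite de Finetti theorem

How small must a subset be for its prior to look like a consistent one? Let $\delta(k,n)$ be the supremum, over $n$-extendable priors on $k$ variables, of the total variation distance to the set of $k$-th levels of consistent priors.

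We need a test for forks that depends only on the equivalence class. Call a path from $v$ *out of* $v$ if it has a tail at $v$, and *into* $v$ otherwise.

**Lemma 4.** Let $v$ be a non-fork of $\mathcal H$, and take inducing paths from $v$ to distinct nodes $a$ and $b$.

1. If both are out of $v$, then $a$ and $b$ are joined by a bidirected walk inside $An(a,b)$.
2. If $\langle a,v,b\rangle$ is an unshielded non-collider in the MAG of $\mathcal H$, then exactly one of the paths is out of $v$.

*Proof.* Suppose the path to $a$ starts with $v\to c$. Since $c\notin An(v)$, we have $c\in An(a)$. Hence $v$, and so the whole path, lies in $An(a)$. By acyclicity its last edge is not out of $a$. The path is therefore $v\to c\leftrightarrow\cdots\leftrightarrow a$, possibly with $c=a$. If the other path is $v\to c'\leftrightarrow\cdots\leftrightarrow b$, then $c=c'$ or $c\leftrightarrow c'$. This proves 1.

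In 2, the nodes $a$ and $b$ are non-adjacent, so by 1 and (F2) the paths are not both out of $v$. Also $v\in An(a,b)$. If both were into $v$, they would combine to a collider walk inside $An(a,b)$, again contradicting (F2). □

Call $v$ a *claw* of an equivalence class if it has three neighbors, every two of which form an unshielded non-collider with it. Of three paths, two are both out of $v$ or both into $v$. So **a claw is a fork in every realization of the class**.

**Theorem 2.** There is an absolute constant $c>0$ such that, for $4\le k\le n$,
$$c\,\min(1,k^3/n)\ \le\ \delta(k,n)\ \le\ k^3/n .$$
The consistent priors are exactly the levelwise limits of finite mixtures of wire priors.

*Proof. Upper bound.* Write the given prior as the law of $\mathcal G|_{\mathbf S}$, and compare it with the wire prior of the same random $\mathcal G$. The tuple $(t_1,\dots,t_k)$ can be coupled with $\mathbf S$ so that they differ with probability at most $\binom k2/n$. If they agree and $\mathcal G|_{\mathbf S}$ is fork-free, the two structures agree by Lemma 3. By Lemma 2 the distance is at most $\binom k2/n+k^3/(2n)\le k^3/n$.

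This argument holds for every $k\le n$, with the same mixture. Applying it to $p_n$ and letting $n\to\infty$ exhibits any consistent $p$ as a limit of such mixtures. Conversely, consistency is preserved under levelwise limits.

*Lower bound.* Choose a prime $q$ with $k\le q\le2k$, and put $m=\max(k,\lceil n/q^2\rceil)$. Build a DAG with one node for each of the $q^2$ non-vertical lines in $\mathbb F_q^2$, and $m$ copies of each of the $q^2$ points. Each line is a parent of all copies of its points. There are $N=q^2(m+1)\ge n$ nodes, so sampling $k$ of them gives an $n$-extendable prior.

Let $E$ be the event that the sample consists of one line, copies of three different points on that line, and $k-4$ copies of points off it. Two points lie on at most one line. So on $E$, the projection onto the line and its three points has just the three edges out of the line, which is a claw. By Theorem 1, under a consistent prior no four variables have this marginal. Hence $\delta(k,n)\ge\Pr(E)$.

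There are $k\binom{k-1}3$ mutually exclusive choices of positions for the line and its three points. For each choice, draw the line first, then these points, then the rest.

- The first draw is a line with probability $1/(m+1)$.
- The next three succeed with probability at least $q(q-1)(q-2)m^3/N^3\ge1/(5q^3)$.
- Each later draw succeeds with probability at least $((q^2-q)m-k)/N\ge1-3/k$.

Since $(1-3/k)^{k-4}\ge e^{-3}$,
$$\Pr(E)\ \ge\ \frac{\binom{k-1}3}{5e^3q^3}\cdot\frac{k}{m+1}.$$
The first factor is bounded below by a positive constant. The second is at least $\frac12\min(1,k^3/n)$, because $m+1\le2\max(k,n/k^2)$. □

So the critical subset size is $n^{1/3}$, although for ordinary graphs the approximation holds for all $k=o(n^{1/2})$.

### 4.2 Consistency vs. Markov equivalence

A common requirement is that equivalent graphs receive equal prior probability (Heckerman et al., 1995). We ask for much less. A prior over MAGs is **neutral** if, whenever a MAG has positive probability, so does every equivalent MAG.

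Call a MAG **plain** if $\emptyset$ separates every non-adjacent pair. By (F4) it is equivalent to the bidirected graph on its skeleton, so its independencies never imply that one variable causes another.

**Theorem 3.** A neutral consistent prior is supported on plain MAGs. Conversely, there is a neutral consistent prior whose support consists of all plain MAGs.

*Proof.* Let $p$ be neutral and consistent, and call a MAG *possible* if it has positive probability. Marginals of possible MAGs are possible. Suppose some possible MAG is not plain. Let $s\ge1$ be the least size of a set that separates a marginally connected pair in any possible MAG. Take such an instance $X\perp Y\mid\mathbf W\cup\{Z\}$ with $|\mathbf W|=s-1$, and let $\mathcal M_0$ be the marginal on these $s+2$ variables.

*Step 1: many stand-ins for $Z$.* At level $n$, fix the labels of $X,Y,\mathbf W$. The expected number of other variables that complete them to $\mathcal M_0$ is $(n-s-1)p(\mathcal M_0)$. So some possible MAG has more than $s2^s$ such variables $Z_i$. We work in this MAG.

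By minimality of $s$, some walk between $X$ and $Y$ is open given $\mathbf W$. A shortest one visits each member of $\mathbf W$ at most once, so its colliders divide it into at most $s$ collider-free segments. Every $Z_i$ lies on it, since otherwise it would stay open given $\mathbf W\cup\{Z_i\}$.

Classify each $Z_i$ by a segment containing it, and by the members of $\mathbf W$ to which it is marginally connected. There are at most $s2^{s-1}$ classes, so three of the $Z_i$ share one. These three are pairwise marginally connected.

*Step 2: the middle one separates the other two.* Each $\mathbf W\cup\{Z_i\}$ is a minimal separator, so it lies in $An(X,Y)$. Delete $\mathbf W$ from the augmented graph of $An(X,Y)$. By (F3), a path from $X$ to $Y$ remains, and every such path contains every $Z_i$.

Name the three chosen nodes $A,Z',B$ in their order along one such path. Every path from $A$ to $B$ in this graph contains $Z'$, or else $X$ could reach $Y$ without it. The augmented graph of a smaller ancestral set is a subgraph, so
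$$A\perp B\mid\mathbf C,\qquad \mathbf C=\mathbf W\cup\{Z'\}.$$
As $|\mathbf C|=s$, this separator is minimal. Each of its members is thus an ancestor of $A$ or $B$. By the choice in Step 1, each is marginally connected to *both*.

*Step 3: no other pair needs a separator.* Let $\mathcal M$ be the marginal on $\mathbf C\cup\{A,B\}$. Suppose it has a second pair that is non-adjacent and marginally connected. By minimality of $s$, the $s$ remaining nodes form a minimal separator of that pair.

A childless node of $\mathcal M$ belongs to no minimal separator, so it lies in both pairs. Say the second pair is $\{a,B\}$ with $a\in\mathbf C$. In the augmented graph of $\mathcal M$, the node $B$ is then adjacent to neither $A$ nor $a$. Hence $A\perp B\mid\mathbf C\setminus\{a\}$, contradicting minimality.

It follows that in $\mathcal M$ both $A$ and $B$ are adjacent to all of $\mathbf C$, and that $\emptyset$ separates the non-adjacent pairs in $\mathbf C$.

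*Step 4: an equivalent MAG with a fork.* Give $\mathcal M'$ the skeleton of $\mathcal M$, with bidirected edges inside $\mathbf C$ and directed edges from $\mathbf C$ to $A$ and $B$. This graph is ancestral. In it, $\emptyset$ separates the non-adjacent pairs in $\mathbf C$, and $\mathbf C$ separates $A$ from $B$. So it is a MAG, equivalent to $\mathcal M$ by (F4), and possible by neutrality. But its edges into $A$ and $B$ are covering, so $\varphi(\mathcal M')\ge1$. This contradicts Theorem 1.

*Converse.* Given a plain MAG, assign independent uniform nodes $t_i$ of it to the variables. Put $i\to j$ if $t_i\to t_j$, and $i\leftrightarrow j$ if $t_i\leftrightarrow t_j$ or $t_i=t_j$. The result is ancestral. A collider-free path between $i$ and $j$ maps to a collider-free walk, so $t_i$ and $t_j$ are equal or adjacent, and $i$ and $j$ are adjacent. The result is therefore a plain MAG.

Marginals of a plain MAG are its induced subgraphs, so this prior is consistent. Mix over all plain MAGs with positive weights. The support is then the set of plain MAGs, which is closed under equivalence. □

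A prior that gives up neutrality can draw conclusions that the data do not warrant.

**Example 3.** Let the true DAG have edges from each of $U_1,U_2$ to each of $X,Y$, together with $X\to Y$ and $X\to W$. Replacing $X\to Y$ by $X\leftrightarrow Y$ gives a fork-free MAG, equivalent by (F4). So a consistent prior can support the true class.

Every member of the class has arrowheads at $X$ from $U_1$ and $U_2$, and hence has $X\to W$. If it also has $X\to Y$, both edges are covering and $X$ is a fork. Conditional on the true class, every such prior is therefore certain that $X$ does *not* cause $Y$.

## 5 Evaluation on Familiar Models

Even a prior over equivalence classes must exclude all classes with $\varphi>0$. We now examine how much is lost.

### 5.1 Triangle-free DAGs

**Proposition 1.** If the skeleton of a DAG $\mathcal D$ has no triangles, then $\varphi([\mathcal D])$ is the number of nodes with at least two children and at least three neighbors.

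*Proof.* Each such node is a claw: take two children and any third neighbor. Every other fork $v$ of $\mathcal D$ has no parents and exactly two children. For each such $v$, replace one edge $v\to a$ by $v\leftrightarrow a$. This removes these forks and creates none.

No collider status on any path changes, and the modified nodes $v$ are never colliders. The descendants of all other nodes are unchanged, since the modified nodes have no parents. So the separations are unchanged. □

| Independence model | Largest $n$-extendable probability |
|---|---|
| Markov chain, $v$-structure, Y-structure | $\Theta(1)$ |
| Naive Bayes, observed class and at least 3 features | $\Theta(n^{-1})$ |
| Markov tree with $b$ nodes of degree at least 3 | $\Theta(n^{-b})$ |

### 5.2 How many DAG models survive

There are at least $2^{k(k-1)/2}$ equivalence classes of DAGs on $k$ labeled variables, since every skeleton gives at least one.

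**Theorem 4.** For $k\ge2$, the number of these classes with fork number zero lies between $k!/2$ and $k^{2k}$.

*Proof.* The Markov chains give the lower bound. For the upper bound, let $\mathcal H$ be fork-free and equivalent to a DAG. Apply (F5) to its MAG. No bidirected edge occurs in every member of the class, so we obtain an equivalent DAG $\mathcal D$ containing all directed edges of $\mathcal H$. Fix a topological order of $\mathcal D$. It is also one of $\mathcal H$.

For $u\le v$, write $u\sim v$ if $u=v$ or a bidirected path of $\mathcal H$ joins them within the nodes up to $v$. As in an elimination tree, let $\tau(u)$ be the first $v>u$ with $u\sim v$, if there is one. For $v\ge\tau(u)$ we have $u\sim v$ iff $\tau(u)\sim v$. Hence
$$\{v\ge u:u\sim v\}=\{u,\tau(u),\tau^2(u),\dots\}.$$

For $x<v$, the edge $x\to v$ is in $\mathcal D$ iff the other predecessors of $v$ fail to separate $x$ from $v$. By (F3), this holds iff $\mathcal H$ has a collider path between them within the nodes up to $v$. As $v$ is last among these nodes, this says that $x\sim v$, or that $y\sim v$ for some child $y\le v$ of $x$ in $\mathcal H$.

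The children of $x$ in $\mathcal H$ are pairwise spouses, so we may take $y$ to be the first child $c(x)$. The children of $x$ in $\mathcal D$ are therefore
$$\{\tau(x),\tau^2(x),\dots\}\ \cup\ \{c(x),\tau(c(x)),\tau^2(c(x)),\dots\}.$$
So $\mathcal D$ is determined by the partial maps $\tau$ and $c$. Neither has a fixed point, so there are at most $k^k$ choices for each. □

### 5.3 General structures

Unless P = NP, Proposition 1 has no efficient extension to all structures.

**Proposition 2.** Given a MAG $\mathcal M$, it is NP-hard to compute either $\varphi(\mathcal M)$ or $\varphi([\mathcal M])$.

*Proof.* Let $(U,F)$ be an undirected graph whose minimum vertex cover has size $\nu$. For each $u\in U$ create $s_u\leftrightarrow u\leftrightarrow s'_u$. For each $e=\{u,w\}\in F$ create a block $B_e=\{a_e,b_{eu},b_{ew}\}$ and a node $t_e$. Add

- directed edges from $u$ and $w$ to all of $B_e$, and from $a_e$ to $b_{eu},b_{ew},t_e$;
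- the edges $s_u\leftrightarrow b_{eu}\leftrightarrow s'_u$, and likewise for $w$;
- bidirected edges between all nodes in different blocks.

Call this ancestral graph $\mathcal M$. We show that it is a MAG and that both fork numbers equal $|F|+\nu$. Note that $\varphi([\mathcal M])\le\varphi(\mathcal M)$.

*Upper bound.* Let $I\subseteq U$ be independent. For $u\in I$ and $e=\{u,w\}$, replace $u\to b_{eu}$ and $u\to b_{ew}$ by $u\leftrightarrow b_{eu}$ and $a_e\leftrightarrow b_{ew}$. The resulting ADMG $\mathcal H_I$ has the same ancestral relations as $\mathcal M$. Every pair adjacent in $\mathcal M$ is still joined by an edge or by an inducing path $u\to a_e\leftrightarrow b_{ew}$.

Conversely, consider an inducing path of $\mathcal H_I$ with interior nodes. These nodes have children, and consecutive ones are spouses. So the interior is a single $u\in U$, or consists of nodes $a_e$. No $t_e$ can be an endpoint.

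- If the interior is $u$, one endpoint is some $b_{eu}$, and the other is $s_u$, $s'_u$ or in another block.
- If it contains two nodes $a_e,a_f$, the endpoints lie in the different blocks $B_e,B_f$.
- If it is just $a_e$, one endpoint is $b_{eu}$ or $b_{ew}$. By independence of $I$, at most one of these is a spouse of $a_e$. So the other endpoint is $u$, $w$ or in another block.

In each case the endpoints are adjacent in $\mathcal M$. Thus $\mathcal M$ is the MAG of $\mathcal H_I$. The forks of $\mathcal H_I$ lie among the $a_e$ and $U\setminus I$, so $\varphi(\mathcal M)\le|F|+\nu$.

*Lower bound.* Let $\mathcal H$ realize $[\mathcal M]$. Each $a_e$ is a claw, hence a fork. Suppose neither end of $e=\{u,w\}$ is a fork.

Since $\langle s_u,u,s'_u\rangle$ is an unshielded collider, $u\notin An(s_u)$. By the proof of Lemma 4, inducing paths from $u$ to $s_u$ are then into $u$. The triples $\langle s_u,u,a_e\rangle$ and $\langle s_u,u,b_{ew}\rangle$ are unshielded non-colliders. By Lemma 4, inducing paths from $u$ to $a_e$ and $b_{ew}$ are out of $u$, and a bidirected walk inside $An(a_e,b_{ew})$ joins $a_e$ to $b_{ew}$. The same argument at $w$ joins $a_e$ to $b_{eu}$.

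As $\langle b_{eu},a_e,b_{ew}\rangle$ is an unshielded non-collider, $a_e\in An(b_{eu},b_{ew})$. By (F2) the two walks make $b_{eu}$ and $b_{ew}$ adjacent, a contradiction. So the forks in $U$ form a vertex cover. □

## 6 Extensions and Future Work

An exchangeable prior for local causal discovery cannot both ignore the size of the system and allow every structure. Theorem 1 says what full support costs: a structure must carry a log-prior penalty of at least $\varphi\log n-O(1)$. Mixing the constructions in its proof with fixed weights attains this for all structures at once, with constants depending on the structure. We have not tested whether such a prior improves finite-sample accuracy.

The obstruction comes from requiring the *whole* system to be faithful to a graph. To see this, take any positive definite $k\times k$ matrix $\Sigma$, and let $V\sim N(0,\Sigma-\varepsilon I)$ for small $\varepsilon>0$. Put $X_i=V_{t_i}+\eta_i$, with independent uniform indices $t_i$ and independent $\eta_i\sim N(0,\varepsilon)$. Given the $t_i$, the $X_i$ have a Gaussian independence model. This random model is exchangeable and commutes with marginalization. On the first $k$ variables it equals that of $\Sigma$ with probability at least $k^{-k}$, even if $\Sigma$ is a naive Bayes covariance.

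Several questions remain open. We do not know the best constants in Theorem 1, or whether $\varphi=0$ can be decided in polynomial time. Selection bias and feedback both change the projection that Lemma 1 relies on, and it would be interesting to know what replaces the fork number there.
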